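\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\id}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\Smax}{\mathcal S_{\max}}
\newcommand{\kb}[1]{|#1\rangle\langle#1|}

\title{Instance-Optimal Fidelity Estimation from Binary Measurements\\ for Every Pure State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fawzi, Oufkir and Salzmann showed that a smoothed $L^1$-norm governs fidelity estimation from Pauli or displaced parity measurements in a black box model, where the data need not come from a quantum state. We characterise the sample complexity in the physical models, for every pure target, up to universal constants and an arbitrarily small change of accuracy. The governing quantity is an $L^1$-norm smoothed in operator norm rather than Hilbert--Schmidt norm, and the change alters the rates. Haar random targets in dimension $d$ need $\Theta(d/(\eps^2\log(e+d\eps^2)))$ copies, whereas an explicit phase state needs $\Theta(d/\eps^2)$. Tensor powers of any non-stabiliser state and pure Gaussian states need $\exp(\Theta(\sqrt{n\log(1/\eps)}))$ copies, where $n$ counts factors or modes; the earlier upper bounds were exponential in $n$. Even for one mode, the cost can be smaller than every power of the smoothed Wigner negativity. For qubits, the two smoothings nevertheless agree on which families of targets have bounded cost.
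\end{abstract}

\tableofcontents

\section{Introduction}

A state preparation is commonly judged by the fidelity $F(\rho,\sigma)=\Tr(\rho\sigma)$ between the pure target $\rho=\kb\psi$ and the state $\sigma$ that the device produces. In direct fidelity estimation \cite{FL11,SLP11}, each copy of $\sigma$ yields one bit: the outcome of a $\pm1$-valued observable from a fixed family $(O_\lambda)_{\lambda\in\Omega}$. We write $g_\sigma(\lambda)=\Tr(O_\lambda\sigma)$ for its mean. Fawzi, Oufkir and Salzmann \cite{FOS24} study two families.

In the \emph{Wigner model} on $m$ modes, $\Omega=\C^m$ and $O_\alpha=D(\alpha)\Pi D(\alpha)^*=D(2\alpha)\Pi$, where $D$ denotes displacement and $\Pi$ parity. Here $g_\sigma=(\pi/2)^mW_\sigma$ is the rescaled Wigner function, and $F(\rho,\sigma)=\int g_\rho g_\sigma\,d\mu$ with $d\mu=(4/\pi)^m d\alpha$.

In the \emph{Pauli model} on $n$ qubits, $d=2^n$ and $\Omega=\cP_n\setminus\{\id\}$ is the set of non-identity Pauli strings. Here $g_\sigma=\chi_\sigma$ is the characteristic function, and $F(\rho,\sigma)=1/d+\int g_\rho g_\sigma\,d\mu$, where $\mu$ gives each string mass $1/d$.

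Let $N_{\eps,\delta}(\rho)$ be the least number of copies with which a randomised adaptive protocol estimates $F(\rho,\sigma)$ within $\eps$, with failure probability at most $\delta$, for every state $\sigma$. A superscript $W$ or $P$ specifies the model.

The main theorem of \cite{FOS24} concerns a relaxation. One estimates $\int fg\,d\mu$ for a known $f$, and the mean function $g$ is any element of $\Smax=\{g:\|g\|_2\le1,\ |g|\le1\}$.\footnote{The outcomes in \cite{FOS24} are $\pm r$. The substitution $(f,g,\mu)\mapsto(f/r,g/r,r^2\mu)$ reduces this to $r=1$.} With $\|f\|_1^{(\eps)}=\inf\{\|\tilde f\|_1:\|f-\tilde f\|_2\le\eps\}$, it states for $f\in\Smax$ with $\|f\|_2=1$ that
\begin{equation}\label{eq:FOS}
\Big(\frac{\|f\|_1^{(2\eps)}}{2\eps}\Big)^2\log\frac1{3\delta}\ \lesssim\ N_{\eps,\delta}(f,\Smax)\ \lesssim\ \Gamma^{\rm bb}_\eps(f)^2\log\frac1\delta,
\qquad \Gamma^{\rm bb}_\eps(f)=\inf_{0\le\eps'<\eps}\frac{\|f\|_1^{(\eps')}}{\eps-\eps'}.
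\end{equation}
The upper bound carries over to the physical models. The lower bound does not, because its test functions need not come from states. For the physical models, \cite{FOS24} obtains matching bounds for particular targets and, on qubits, for exponentially small $\eps$. This leaves the question:
\begin{center}
\emph{What determines $N_{\eps,\delta}(\rho)$ for an arbitrary pure target, and is it the smoothed $L^1$-norm?}
\end{center}
We answer the first part, and show that the answer to the second is no in both models.

\subsection{Main results}

For a finite signed measure $\nu$ on $\Omega$, let $\|\nu\|$ be its total variation and $O_\nu=\int O_\lambda\,d\nu(\lambda)$. We define the \emph{spectrally smoothed $L^1$-norm} of a bounded self-adjoint operator $B$, and an associated rate, by
\begin{equation}\label{eq:L}
L_\eps(B)=\inf\big\{\|\nu\|:\ \|B-O_\nu-a\id\|\le\eps\text{ for some }a\in\R\big\},
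\qquad
\Gamma_\eps(B)=\inf_{0\le\eps'<\eps}\frac{L_{\eps'}(B)}{\eps-\eps'}.
\end{equation}
The constraint is in operator norm.

\medskip\noindent\textbf{Characterisation for every pure state:}
In both models, for every pure $\rho$, all $0<\eps<\eps_1<1/2$ and $0<\delta\le1/4$, Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:main}
\Big[\Big(\frac{\eps_1^2}{\eps^2}-1\Big)\Gamma_{\eps_1}(\rho)^2-1\Big]\log\frac1{4\delta}
\ \le\ N_{\eps,\delta}(\rho)\ \le\ 2\,\Gamma_\eps(\rho)^2\log\frac2\delta+1 .
\end{equation}
No constant depends on the number of qubits or modes. In the black box model we also close the gap between $\eps$ and $2\eps$ in \eqref{eq:FOS}: the upper bound there is tight at the same accuracy (Theorem~\ref{thm:bb}).

Most of the paper is devoted to evaluating $L_\eps$. In the following summary $\eps\le1/8$ and $\delta=1/8$; a smaller $\delta$ multiplies each rate by $\Theta(\log(1/\delta))$.

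\medskip\noindent\textbf{Wigner model:}
For large $m$ and $\eps\ge2^{-m}$, every pure Gaussian state on $m$ modes satisfies
\[
N^W_{\eps,\delta}(\rho)=\exp\big(\Theta(\sqrt{m\log(1/\eps)})\big)
\]
(Proposition~\ref{prop:gauss}). The bounds in \cite{FOS24} are $\Omega(\eps^{-2})$ and $O(4^m\eps^{-2})$. Thus targets with no Wigner negativity have superpolynomial cost. In the other direction, Proposition~\ref{prop:cantor} gives single-mode states with $\|g_{\rho_n}\|_1^{(1/2)}\gtrsim2^{n/2}$ whose cost is at most $\exp(O(\sqrt n\log(1/\eps)))$.

\medskip\noindent\textbf{Pauli model:}
For Haar random targets, \cite{FOS24} places the sample complexity between $d/(\eps^2\log d)$ and $d/\eps^2$. Theorem~\ref{thm:haar} shows that, with high probability,
\[
N^P_{\eps,\delta}(\rho)=\Theta\Big(\frac{d}{\eps^2\log(e+d\eps^2)}\Big).
\]
So the logarithm is real. Proposition~\ref{prop:explicit} gives an explicit target of cost $\Theta(d/\eps^2)$, which answers the question in \cite[Remark~5.2]{FOS24} and shows that random targets are not the hardest.

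For any fixed pure non-stabiliser state $\tau$, large $n$ and $\eps\ge2^{-n}$, Proposition~\ref{prop:magic} gives
\[
N^P_{\eps,\delta}(\tau^{\otimes n})=\exp\big(\Theta(\sqrt{n\log(1/\eps)})\big),
\qquad\text{although}\qquad \|\chi_{\tau^{\otimes n}}\|_1^{(1/2)}\ge e^{cn}.
\]
A qualitative form of \eqref{eq:FOS} survives. A family of targets has bounded cost at each accuracy if and only if its smoothed $L^1$-norms are bounded at each accuracy (Theorem~\ref{thm:bounded}).

\medskip
Three limitations remain. The two sides of \eqref{eq:main} use different accuracies, although their ratio can be arbitrarily close to $1$. We prove no matching lower bound for the single-mode family. Theorem~\ref{thm:bounded} is only for qubits and has very weak quantitative bounds.

\subsection{Related work}

The models and the $L^1$ sampling rule are taken from \cite{FOS24}, which also discusses earlier uses of that rule. Duality between biased affine estimators and two-point lower bounds is a classical principle of statistics \cite{DL91,JN09,PW19}, and Theorem~\ref{thm:main} applies it. Seshadri et al.\ \cite{SRS21} used this principle to obtain nearly minimax fidelity estimators for a given list of measurements. Cha and Lee \cite{CL26} optimise unbiased estimators for local Pauli measurements by semidefinite programming, and a duality for bounded biased estimators appears in \cite{CZWC26}.

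Savadatti and Zhang \cite{SZ26} use physicality constraints and semidefinite duality to go beyond the stabiliser norm in certification from Pauli data. We have seen only an excerpt of that work, and claim no priority for the duality step on qubits. To our knowledge, the rates and separations in Sections~\ref{sec:cv} and~\ref{sec:dv} are new.

Leone, Oliviero and Hamma \cite{LOH23} relate magic to the cost of the standard direct fidelity estimation protocol. For Clifford images of product states, \cite{AGM25} gives efficient certification, a weaker task than estimating the fidelity of every $\sigma$. Closest to our upper bound for product states is the work of Li, G\"uhne and He \cite{LGH26}. They bound the fidelity from low-order symmetric moments by linear programming, with numerical results for depolarising noise. Recording the outcome on every qubit is a stronger measurement model, in which $o(d^{0.9675})/\eps^2$ copies suffice for every target \cite{ADLY26}. Our lower bounds do not apply to it.

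Our polynomial tools are borrowed. Chebyshev approximations of ground state projectors are used in \cite{AKLV13}. The small-error approximation of AND is from \cite{BCWZ99,dW08}, and the size of its coefficients is studied in \cite{HV22}.

\subsection{Outline of the article}
\begin{itemize}
\item[-] Section~\ref{sec:prelim} fixes notation and lists the results we quote.
\item[-] Section~\ref{sec:general} proves the general characterisation.
\item[-] Section~\ref{sec:poly} bounds $L_\eps$ by polynomial approximation, in both models at once.
\item[-] Sections~\ref{sec:cv} and~\ref{sec:dv} treat continuous and discrete variable systems.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and quoted results}
Logarithms are natural. The positive constants $c,C$, and those hidden in $\lesssim$ and $\Theta$, are universal unless stated otherwise. For operators, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the operator, trace and Hilbert--Schmidt norms. Operator integrals are weak integrals. In both models $g_\sigma\in C_0(\Omega)$; in the Wigner model this holds because $D(\alpha)$ is strongly continuous and tends weakly to $0$ at infinity. Besides Hoeffding's inequality, we use the following.
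\begin{itemize}
\item[-] \emph{L\'evy's lemma} \cite{Ver18}. If $h$ is $K$-Lipschitz on the unit sphere of $\C^d$ and $\psi$ is uniform, then $\mathbb P(|h(\psi)-\E h|>s)\le2e^{-cds^2/K^2}$.
\item[-] \emph{Sudakov's inequality} \cite{Ver18}. A bounded set $T$ in a real Euclidean space has an $s$-net of size at most $\exp(Cw^2/s^2)$, where $w=\E\sup_{x\in T}\langle G,x\rangle$ and $G$ is standard Gaussian.
\item[-] \emph{Approximate degree} \cite{BCWZ99,dW08}. Let $2^{-n}\le\eta\le1/3$. A real polynomial that is within $\eta$ of the indicator of one point, everywhere on $\{\pm1\}^n$, has degree at least $c\sqrt{n\log(1/\eta)}$.
\end{itemize}

\subsection{The two smoothed $L^1$-norms}
Every pure state satisfies
\begin{equation}\label{eq:basic}
\tfrac12-\eps\ \le\ L_\eps(\rho)\ \le\ \|g_\rho\|_1^{(\eps)}.
\end{equation}
For the first inequality, evaluate the constraint in \eqref{eq:L} on $\rho$ and on an orthogonal state, and subtract. For the second, take $d\nu=\tilde f\,d\mu$ and note that $|\int(g_\rho-\tilde f)g_\sigma\,d\mu|\le\|g_\rho-\tilde f\|_2$ for every state $\sigma$. In particular $L_\eps(\rho)<\infty$ for $\eps>0$.

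Put $\zeta(\rho)=\int g_\rho^4\,d\mu$, where in the Pauli model we include the identity string with mass $1/d$. With the same convention $\int g_\rho^2\,d\mu=1$ for pure $\rho$, and $\zeta$ is multiplicative under tensor products.

\begin{lemma}\label{lem:fourth}
If $\rho$ is pure and $\zeta(\rho)<1/4$, then $\|g_\rho\|_1^{(1/2)}\ge\frac18\zeta(\rho)^{-1/2}$.
\end{lemma}
\begin{proof}
Let $b=2\sqrt{\zeta(\rho)}<1$. Let $k$ equal $g_\rho$ where $|g_\rho|\le b$, and $0$ elsewhere, in particular at the identity string. Then $\|k\|_2\le1$ and $\int g_\rho k\,d\mu\ge1-\zeta(\rho)/b^2=3/4$. If $\|g_\rho-\tilde f\|_2\le1/2$, it follows that $b\|\tilde f\|_1\ge\int\tilde fk\,d\mu\ge1/4$.
\end{proof}

\section{Instance-optimal fidelity estimation}\label{sec:general}

\begin{theorem}[Sample complexity for every pure state]\label{thm:main}
In the Wigner and Pauli models, \eqref{eq:main} holds for every pure state $\rho$, all $0<\eps<\eps_1<1/2$ and all $0<\delta\le1/4$. A non-adaptive protocol achieves the upper bound.
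\end{theorem}

\begin{theorem}[Sharp black box bound]\label{thm:bb}
On any measure space, let $f\in L^2(\mu)$ be real, $0<\eps<\|f\|_2$ and $0<\delta\le1/4$. Then
\[
\big(\Gamma^{\rm bb}_\eps(f)^2-2\big)\log\frac1{4\delta}\ \le\ N_{\eps,\delta}(f,\Smax)\ \le\ 2\,\Gamma^{\rm bb}_\eps(f)^2\log\frac2\delta+1.
\]
\end{theorem}

We apply Theorem~\ref{thm:main} in the following form.

\begin{corollary}\label{cor:main}
For every pure state $\rho$ and $0<\eps,\delta\le1/8$,
\[
\Big(\frac{L_{3\eps/2}(\rho)}{\eps}\Big)^2\log\frac1\delta\ \lesssim\ N_{\eps,\delta}(\rho)\ \lesssim\ \Big(\frac{L_{\eps/2}(\rho)}{\eps}\Big)^2\log\frac1\delta .
\]
\end{corollary}
\begin{proof}
Take $\eps_1=3\eps/2$ and use $L_s/s\le\Gamma_s\le2L_{s/2}/s$. By \eqref{eq:basic} we have $\Gamma_\eps\ge\Gamma_{\eps_1}\ge5/3$, so the additive constants are absorbed.
\end{proof}

\subsection{Proof of the upper bounds}
We apply the sampling rule of \cite{FOS24} to an operator norm approximation of $\rho$. Let $N$ be the least integer exceeding $2\Gamma_\eps(\rho)^2\log(2/\delta)$. Choose $\eps'<\eps$, $\nu$ and $a$ such that
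\[
\|\rho-O_\nu-a\id\|\le\eps',\qquad N\ge\frac{2\|\nu\|^2}{(\eps-\eps')^2}\log\frac2\delta .
\]
For each copy, draw $\lambda$ from $|\nu|/\|\nu\|$, measure $O_\lambda$ with outcome $y$, and record $a+\|\nu\|\frac{d\nu}{d|\nu|}(\lambda)\,y$. This variable lies within $\|\nu\|$ of $a$. Its mean $a+\Tr(O_\nu\sigma)$ is within $\eps'$ of $F(\rho,\sigma)$. By Hoeffding's inequality, the average of $N$ records is within $\eps-\eps'$ of the mean with probability at least $1-\delta$. For Theorem~\ref{thm:bb}, use $d\nu=\tilde f\,d\mu$ and $a=0$ in the same argument, as in \cite{FOS24}.\qed

\subsection{Proof of the lower bounds}
The first lemma is the usual two-point bound. The second provides a hard pair consisting of quantum states.

\begin{lemma}\label{lem:two}
Let two admissible mean functions satisfy $|g_\pm|\le a<1$ and $|g_+-g_-|\le2b$ everywhere, with $b>0$. If the corresponding values to be estimated differ by more than $2\eps$, then any protocol with accuracy $\eps$ and failure probability $\delta\le1/4$ uses
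\[
N\ge\Big(\frac{1-a^2}{b^2}-1\Big)\log\frac1{4\delta}\quad\text{queries.}
\]
\end{lemma}
\begin{proof}
We may assume $x:=b^2/(1-a^2)<1$. Write $g_\pm(\lambda)=\cos\vartheta_\pm$ with $\vartheta_\pm\in[0,\pi]$. The Bhattacharyya coefficient $\sum_y\sqrt{p_+(y)p_-(y)}$ of one query at $\lambda$ is $\cos\frac{\vartheta_+-\vartheta_-}2$. Since
\[
b\ge\sin\tfrac{\vartheta_++\vartheta_-}2\,\big|\sin\tfrac{\vartheta_+-\vartheta_-}2\big|\ge\sqrt{1-a^2}\,\big|\sin\tfrac{\vartheta_+-\vartheta_-}2\big|,
\]
this coefficient is at least $\sqrt{1-x}$. Given the random seed and the past outcomes, the next query is the same under both hypotheses. Summing out the outcomes from last to first shows that the two transcripts have coefficient at least $(1-x)^{N/2}$.

The estimate yields a test with both error probabilities at most $\delta$. By Cauchy--Schwarz on its two decision regions, the coefficient is at most $2\sqrt\delta$. Now use $-\log(1-x)\le x/(1-x)$.
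\end{proof}

\begin{lemma}\label{lem:dual}
Let $\rho$ be pure, $0<\eps_1<1/2$ and $0<\gamma<\Gamma_{\eps_1}(\rho)$. There are states $\sigma_\pm$ with
\[
F(\rho,\sigma_+)-F(\rho,\sigma_-)>2\eps_1,\qquad \|g_{\sigma_+}-g_{\sigma_-}\|_\infty<2/\gamma .
\]
\end{lemma}
\begin{proof}
Consider the convex subsets of $\R\times C_0(\Omega)$
\[
K=\big\{\tfrac12\big(\Tr\rho(\sigma_+-\sigma_-),\,g_{\sigma_+}-g_{\sigma_-}\big):\sigma_\pm\text{ states}\big\},
\qquad U=\{(s,k):s>\eps_1,\ \|k\|_\infty<1/\gamma\}.
\]
Suppose they are disjoint. As $U$ is open, the Hahn--Banach and Riesz theorems give $(\beta,\nu)\neq0$ with
\[
\sup_K\Big(\beta s-\int k\,d\nu\Big)\le\inf_U\Big(\beta s-\int k\,d\nu\Big).
\]
The left side is non-negative because $0\in K$. Hence $\beta\ge0$, and the right side equals $\beta\eps_1-\|\nu\|/\gamma$. If $\beta=0$, then $\nu=0$ too, so we may normalise $\beta=1$.

The left side is now half the diameter of the spectrum of $\rho-O_\nu$, which is $\eps':=\min_a\|\rho-O_\nu-a\id\|$. Thus $\eps'+\|\nu\|/\gamma\le\eps_1$. If $\nu=0$, then $\eps'=1/2>\eps_1$, which is impossible. Otherwise $\eps'<\eps_1$ and $\Gamma_{\eps_1}(\rho)\le\|\nu\|/(\eps_1-\eps')\le\gamma$, a contradiction.
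\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
For every $\xi>0$ there is a state $\omega$ with $\|g_\omega\|_\infty\le\xi$. For qubits take $\id/d$. For modes take a thermal state of large mean photon number $\bar n$ per mode, for which $\|g_\omega\|_\infty=(2\bar n+1)^{-m}$.

Let $\kappa=\eps/\eps_1$ and take $\sigma_\pm$ from Lemma~\ref{lem:dual}. The states $\kappa\sigma_\pm+(1-\kappa)\omega$ have fidelities more than $2\eps$ apart. Apply Lemma~\ref{lem:two} with $a=\kappa+\xi$ and $b=\kappa/\gamma$, and let $\xi\downarrow0$ and $\gamma\uparrow\Gamma_{\eps_1}(\rho)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:bb}]
We may assume $\Gamma^{\rm bb}_\eps(f)>1$. Fix $b$ with $1<1/b<\Gamma^{\rm bb}_\eps(f)$. Put $g_s=\sgn(f)\min(|f|/s,b)$ for $s>0$ and $g_0=b\sgn(f)$. Let $s\ge0$ be least such that $\|g_s\|_2\le1$. By monotone and dominated convergence, $s$ exists and either $s=0$ or $\|g_s\|_2=1$.

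Let $\tilde f=f-sg_s$. Then $\|f-\tilde f\|_2=s$, and $g_s=b\sgn(\tilde f)$ wherever $\tilde f\ne0$. Therefore $\int fg_s\,d\mu=s+b\|\tilde f\|_1$. Suppose this is at most $\eps$. Then $\tilde f\neq0$, because $\|f\|_2>\eps$, so $s<\eps$ and $\Gamma^{\rm bb}_\eps(f)\le1/b$. This contradiction shows that Lemma~\ref{lem:two} applies to $\pm g_s\in\Smax$ with $a=b$. Finally let $1/b\uparrow\Gamma^{\rm bb}_\eps(f)$.
\end{proof}

\section{Bounds from polynomial approximation}\label{sec:poly}

Let $\cA$ consist of the integrals of Pauli strings (including $\id$), respectively of displacement operators, against finite complex measures. Let $\|A\|_\cA$ be the infimum of the total variation of a measure representing $A$. These unitaries are closed under products and adjoints up to phases. So $\cA$ is a unital $*$-algebra, and $\|\cdot\|_\cA$ is submultiplicative and dominates the operator norm.

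In the Wigner model, call $\kb\psi$ \emph{point symmetric} if $O_{\alpha_0}\psi=\pm\psi$ for some $\alpha_0$. \emph{In this section, targets in the Wigner model are assumed point symmetric.} Then, in both models,
\begin{equation}\label{eq:alg}
A\in\cA,\quad \|A-\rho\|\le\eps\qquad\Longrightarrow\qquad L_\eps(\rho)\le\|A\|_\cA .
\end{equation}
For qubits, take the self-adjoint part of $A$. For modes, first replace $A$ by $\pm AO_{\alpha_0}$. This operator is still within $\eps$ of $\rho$, and it is an integral of displaced parities with the same total variation.

\begin{lemma}[Polynomial filters]\label{lem:filter}
Let $H\in\cA$ be self-adjoint with $\|H\|_\cA\le J$ and spectrum in $\{0\}\cup[1,J]$. Suppose that the projector onto its kernel is the pure state $\rho$. For $0<\eps<1$ and $l=\lceil\log(1/\eps)\rceil$:
\begin{enumerate}
\item[(a)] $L_\eps(\rho)\le\exp(Cl\sqrt J)$.
\item[(b)] If the spectrum of $H$ consists of integers and $l\le J$, then $L_\eps(\rho)\le\exp(C\sqrt{lJ})$.
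\end{enumerate}
\end{lemma}
\begin{proof}
Let $T_j$ be the Chebyshev polynomials. Their recurrence gives $\|T_j(B)\|_\cA\le7^j$ whenever $\|B\|_\cA\le3$. Put $p_r(w)=\frac1r\sum_{j=0}^{r-1}T_j(1-2w/J)$, so that $p_r(0)=1$. For $0<w\le J$, write $1-2w/J=\cos\vartheta$. Summing a geometric series gives
\[
|p_r(w)|\le\frac1{r|\sin(\vartheta/2)|}=\frac1r\sqrt{J/w}.
\]
Part (a) follows from \eqref{eq:alg} with $A=p_r(H)^l$ and $r=\lceil e\sqrt J\rceil$.

For (b) we follow \cite{BCWZ99} and remove the small eigenvalues exactly. For $1\le j\le l$ let
\[
r_j=\lceil\sqrt{J/j}\rceil,\qquad \beta_j=\frac{1-\cos(\pi/(2r_j))}j\le\frac2J,\qquad q_j(w)=T_{r_j}(1-\beta_jw).
\]
Then $q_j(0)=1$, $q_j(j)=0$ and $|q_j|\le1$ on $[0,J]$. With $r=\lceil e\sqrt{J/l}\rceil$, the operator $A=p_r(H)^l\prod_{j\le l}q_j(H)$ is within $e^{-l}$ of $\rho$. Moreover $\log_7\|A\|_\cA\le l(r-1)+\sum_jr_j\le(e+4)\sqrt{lJ}$.
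\end{proof}

\begin{lemma}[Tensor powers]\label{lem:power}
Let $\tau\in\cA$ be a pure state. Suppose there are a state $\tau'$ with $\Tr(\tau\tau')=0$ and a constant $K>0$ such that
\begin{equation}\label{eq:interior}
|g_\tau-g_{\tau'}|\le K\big(1-\max(|g_\tau|,|g_{\tau'}|)\big)\quad\text{everywhere.}
\end{equation}
Then for large $n$, $2^{-n}\le\eps\le1/8$ and $0<\delta\le1/8$,
\begin{equation}\label{eq:power}
N_{\eps,\delta}(\tau^{\otimes n})=\exp\big(\Theta(\sqrt{n\log(1/\eps)})\big)\log\frac1\delta .
\end{equation}
The constants and the threshold for $n$ depend only on $K$ and $\|\tau\|_\cA$.
\end{lemma}
\begin{proof}
For the upper bound, apply Lemma~\ref{lem:filter}(b) at accuracy $\eps/2$ to $H=\sum_i(\id-\tau_i)$, where $\tau_i$ acts on the $i$th factor and $J=n(1+\|\tau\|_\cA)\ge2n$. Then use Corollary~\ref{cor:main}. The factor $\eps^{-2}$ is absorbed because $\log(1/\eps)\le n$.

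For the lower bound, suppose $\|\tau^{\otimes n}-O_\nu-a\id\|\le3\eps/2$. For $y\in\{\pm1\}^n$, let $\sigma_y$ be the product state with $i$th factor $\tau$ if $y_i=1$ and $\tau'$ otherwise. Then $h(y)=a+\Tr(O_\nu\sigma_y)$ is within $3\eps/2$ of the indicator of $(1,\dots,1)$.

Each $O_\lambda$ is a tensor product, so $\Tr(O_\lambda\sigma_y)=\prod_i(u_i+y_iv_i)$, where $u_i$ and $v_i$ are the half sum and half difference of $g_\tau(\lambda_i)$ and $g_{\tau'}(\lambda_i)$. Condition \eqref{eq:interior} says that $|u_i|+s|v_i|\le1$ for $s=1+2/K$, and this also holds for an identity factor. The monomials of degree above $k$ therefore contribute at most
\[
s^{-k}\prod_i(|u_i|+s|v_i|)\le s^{-k}
\]
in absolute value. Take $k=\lceil\log_s(2\|\nu\|/\eps)\rceil$ and delete these monomials from $h$. The result has degree at most $k$ and is within $2\eps$ of the indicator. Hence $k\ge c\sqrt{n\log(1/(2\eps))}$. This bounds $L_{3\eps/2}(\tau^{\otimes n})/\eps$ from below, and Corollary~\ref{cor:main} finishes the proof.
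\end{proof}

\section{Fidelity estimation for continuous variable systems}\label{sec:cv}

\subsection{Sample complexity for Gaussian and product states}

\begin{proposition}\label{prop:gauss}
Let $\tau$ be a point symmetric pure state of finitely many modes whose wave function is a Schwartz function. Then \eqref{eq:power} holds in the Wigner model, with constants depending on $\tau$. In particular, for large $m$, $2^{-m}\le\eps\le1/8$ and $0<\delta\le1/8$, every pure Gaussian state $\rho$ on $m$ modes satisfies
\[
N^W_{\eps,\delta}(\rho)=\exp\big(\Theta(\sqrt{m\log(1/\eps)})\big)\log\frac1\delta
\]
with universal constants.
\end{proposition}
\begin{proof}
Conjugation by a Gaussian unitary permutes the displaced parities, so it preserves the sample complexity. The second claim therefore follows from the first, with $\tau$ the single-mode vacuum. We may also assume that $\tau=\kb\psi$ with $\Pi\psi=\pm\psi$. Since $g_\tau$ is integrable, $\tau=\pm\tau\Pi=\pm\int g_\tau(\alpha)D(2\alpha)\,d\mu(\alpha)$ belongs to $\cA$.

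Write $D(2\alpha)=e^{iR_\alpha}$, where the quadrature $R_\alpha$ is real-linear in $\alpha$. Then $\pm g_\tau(\alpha)=\langle\psi,\cos(R_\alpha)\psi\rangle$. For $\alpha\ne0$ the operator $R_\alpha$ has no eigenvectors, so $|g_\tau(\alpha)|<1$ and $R_\alpha\psi\neq0$. Near the origin,
\[
\pm g_\tau(\alpha)=1-\tfrac12\|R_\alpha\psi\|^2+O(|\alpha|^4),
\]
and $g_\tau$ vanishes at infinity. By compactness, $1-|g_\tau(\alpha)|\ge c_\tau\min(|\alpha|^2,1)$.

Let $\tau'$ be the state of a Schwartz function that is orthogonal to $\psi$ and has the same parity. The same bound holds for $\tau'$, and the two expansions give $|g_\tau-g_{\tau'}|(\alpha)\le C_{\tau,\tau'}\min(|\alpha|^2,1)$. This proves \eqref{eq:interior}, so Lemma~\ref{lem:power} applies.
\end{proof}

\subsection{Sample complexity for single-mode Cantor states}

One mode can imitate many qubits through the digits of its position. Fix a real, even, smooth function $\varphi$ supported in $(-1/4,1/4)$ with $\|\varphi\|_2=1$; constants in this subsection may depend on it. Put $\varphi_j=\varphi(\cdot-j)$ for $j\in\Z$, and define
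\[
\Lambda_n=\Big\{\sum_{i=0}^{n-1}x_i4^i:x_i\in\{0,1\}\Big\},\qquad
\psi_n=2^{-n/2}\sum_{j\in\Lambda_n}\varphi_j,\qquad\rho_n=\kb{\psi_n}.
\]

\begin{proposition}\label{prop:cantor}
For large $n$ and $0<\eps,\delta\le1/8$,
\[
\|g_{\rho_n}\|_1^{(1/2)}\ge c\,2^{n/2},\qquad N^W_{\eps,\delta}(\rho_n)\le\exp\big(C\sqrt n\log(1/\eps)\big)\log\frac1\delta .
\]
\end{proposition}
\begin{proof}
\emph{The smoothed norm.} For a real wave function, $g(x,p)=\int\psi(x+y)\psi(x-y)e^{2ipy}dy$. Let $g_\varphi$ be this function for $\varphi$. Two elements of $\Lambda_n$ add without carries in base $4$, so grouping pairs by their sum gives
\[
g_{\rho_n}(x,p)=\sum_{s\in\{0,1,2\}^n}g_\varphi\Big(x-\tfrac12\sum_is_i4^i,\,p\Big)\,t_s(p),
\qquad t_s(p)=\prod_{i:s_i\ne1}\frac12\prod_{i:s_i=1}\cos(4^ip).
\]
The summands have disjoint supports in $x$. The function $\cos^4p$ has mean $3/8$ and frequencies $2k$ with $|k|\le2$. The equation $\sum_ik_i4^i=0$ with $|k_i|\le2$ has only the trivial solution, so the mean of $t_s^4$ over $[0,2\pi]$ factorises. Since $g_\varphi$ is a Schwartz function,
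\[
\zeta(\rho_n)\le C\sum_s\int_0^{2\pi}t_s(p)^4\,\frac{dp}{2\pi}=C\Big(\frac2{16}+\frac38\Big)^n=C2^{-n}.
\]
Lemma~\ref{lem:fourth} gives the first claim.

\emph{Diagonal operators.} Let $S_a$ be translation by $a$. For $|\theta|\le1/2$,
\[
\sum_je^{2\pi i\theta j}\kb{\varphi_j}=\int_{-1/2}^{1/2}e^{2\pi i\theta x}m_{a,\theta}(x)\,S_a\,da,
\qquad m_{a,\theta}(x)=\sum_je^{-2\pi i\theta(x-j)}\varphi_j(x)\varphi_j(x-a),
\]
where functions of $x$ act by multiplication. The functions $m_{a,\theta}$ are $1$-periodic and uniformly bounded in $C^2$, so their Fourier coefficients have uniformly bounded absolute sum. The left side therefore has $\cA$-norm at most $C$. By periodicity in $\theta$, this holds for all real $\theta$.

Write $M[u]=\sum_ju(j)\kb{\varphi_j}$. If $u$ is smooth and either periodic or compactly supported, Fourier inversion now gives $\|M[u(\cdot/b)]\|_\cA\le C_u$, uniformly in $b>0$.

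\emph{A parent Hamiltonian.} Choose smooth functions $u,w:\R\to[0,1]$ as follows. The function $u$ is $1$-periodic, equals $1$ on $[0,1/12]$ and vanishes on $[1/4,5/6]$. The function $w$ equals $1$ on $[0,1/3]$ and is supported in $(-1/2,1/2)$. For $0\le i<n$ and $k\in\{0,1,2,3\}$ put
\[
Q_{i,k}=M[u(\cdot/4^{i+1}-k/4)],\qquad K_i=Q_{i,1}-S_{4^i}Q_{i,0}.
\]
For $j\in\Z$ let $x_i(j)=\lfloor j/4^i\rfloor\bmod4$. If $x_0(j),\dots,x_{i-1}(j)\in\{0,1\}$, then $j/4^{i+1}\in x_i(j)/4+[0,1/12]$ modulo $1$. For such $j$, the vector $Q_{i,k}\varphi_j$ equals $\varphi_j$ if $x_i(j)=k$ and vanishes otherwise. Define
\[
H_0=\id-M[w(\cdot/4^n)]+\sum_{i<n}(Q_{i,2}+Q_{i,3}),\qquad H=H_0+\sum_{i<n}K_i^*K_i .
\]
Then $\|H\|_\cA\le Cn$.

Let $V=\operatorname{span}\{\varphi_j:j\in\Lambda_n\}\cong(\C^2)^{\otimes n}$. The operator $H_0$ vanishes on $V$, is diagonal on the $\varphi_j$, and is the identity on the orthogonal complement of all the $\varphi_j$. If $j\notin\Lambda_n$, then either there is a first $i<n$ with $x_i(j)\in\{2,3\}$, or $j\in\Lambda_n+4^n(\Z\setminus\{0\})$ and $w(j/4^n)=0$. Hence $H\ge H_0\ge1$ on $V^\perp$.

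Each $K_i^*K_i$ preserves $V$ and acts there as $\id-X_i$, where $X_i$ flips the $i$th digit. So $H$ has kernel $\C\psi_n$ and no spectrum in $(0,1)$. Finally, $\psi_n$ is even about $(4^n-1)/6$, so it is point symmetric. Lemma~\ref{lem:filter}(a) and Corollary~\ref{cor:main} give the second claim.
\end{proof}

\section{Fidelity estimation for discrete variable systems}\label{sec:dv}

We first record some properties of $L_\eps$ on qubits. It is convex and unchanged by adding multiples of $\id$. For self-adjoint $B$ and $B'$,
\begin{equation}\label{eq:props}
L_\eps(B+B')\le L_\eps(B)+L_0(B'),\qquad L_0(B)\le\sqrt d\,\|B\|_2,\qquad L_\eps(B)\le\frac{\sqrt{d\Tr B^4}}\eps .
\end{equation}
The first inequality is immediate, and the second is Cauchy--Schwarz for the Pauli coefficients. For the third, apply the second to the part of $B$ with eigenvalues of modulus above $\eps$, whose squared Hilbert--Schmidt norm is at most $\eps^{-2}\Tr B^4$. Pairing the constraint in \eqref{eq:L} with a traceless self-adjoint $T$ gives the lower bound
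\begin{equation}\label{eq:witness}
L_\eps(\rho)\,\max_{P\neq\id}|\Tr(TP)|\ \ge\ \Tr(T\rho)-\eps\|T\|_1 .
\end{equation}

\subsection{Sample complexity for Haar random states}

\begin{theorem}\label{thm:haar}
Let $\rho$ be a Haar random pure state on $n$ qubits, let $0<\eps,\delta\le1/8$, and put $\ell=\log(e+d\eps^2)$. With probability at least $1-4e^{-cd/\ell}$,
\[
N^P_{\eps,\delta}(\rho)=\Theta\Big(\frac d{\eps^2\ell}\log\frac1\delta\Big).
\]
\end{theorem}

The upper bound moves the weight of the Pauli expansion onto the rare strings whose expectation is about $\sqrt\ell$ times the typical size. This is a large change in Hilbert--Schmidt norm, but a fourth moment calculation shows that it is spread over many small eigenvalues.

\begin{proof}
By \eqref{eq:props}, the map $\psi\mapsto L_\eps(\kb\psi)$ is $2\sqrt d$-Lipschitz. By L\'evy's lemma and Corollary~\ref{cor:main}, it suffices to prove
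\[
\E L_\eps(\rho)=\Theta(\sqrt{d/\ell})\qquad\text{for }0<\eps\le3/16 .
\]

\emph{Lower bound.} Let $t^2=C_0\ell$, and let $\Delta=\frac1d\sum\chi_\rho(P)P$, summed over $P\ne\id$ with $|\chi_\rho(P)|>t/\sqrt d$. Each $\chi_\rho(P)$ is centred and $2$-Lipschitz, so L\'evy's lemma gives $\E\|\Delta\|_2^2\le Ce^{-ct^2}$. The traceless operator $T=\rho-\id/d-\Delta$ satisfies
\[
|\Tr(TP)|\le t/\sqrt d,\qquad\Tr(T\rho)=1-1/d-\|\Delta\|_2^2,\qquad\|T\|_1\le2+\sqrt d\,\|\Delta\|_2 .
\]
By \eqref{eq:witness},
\[
\frac t{\sqrt d}\,L_\eps(\rho)\ge\frac18-\|\Delta\|_2^2-\eps\sqrt d\,\|\Delta\|_2 .
\]
Since $\eps\sqrt d\le e^{\ell/2}$ and $\ell\ge1$, the right side has mean at least $1/16$ when $C_0$ is a large enough constant.

\emph{Upper bound: reduction to Gaussian coefficients.} If $\ell\le12$, use $L_\eps(\rho)\le\sqrt d$. Otherwise put $t^2=\ell/12>1$. The Pauli twirl gives $\rho-\id/d=d^{-2}\sum_{R\in\cP_n}(\rho-R\rho R)$. By convexity, it suffices to bound $\E L_\eps(\rho-R\rho R)$ for each fixed $R\ne\id$.

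Write $\psi=z/\|z\|$ with $z$ standard complex Gaussian. Split $z=u+v$ with $Ru=u$ and $Rv=-v$, so that $u$ and $v$ are independent. Let $\hat v=v/\|v\|$, and let $\mathcal Q$ be the set of $d^2/2$ strings that anticommute with $R$. Then
\[
\rho-R\rho R=\kappa\sum_{P\in\mathcal Q}G_PP,\qquad G_P=\sqrt2\operatorname{Re}\langle u,P\hat v\rangle,\qquad\kappa=\frac{2\sqrt2\,\|v\|}{d\|z\|^2}.
\]
Given $v$, the $G_P$ are jointly Gaussian and standard, with covariances $\operatorname{Re}\langle\hat v,PP'\hat v\rangle$. This covariance vanishes if $P$ and $P'$ anticommute. If they are distinct and commute, then $PP'$ is, up to sign, a string that commutes with $R$ and differs from $\id$ and $R$. Such a string is traceless on the $-1$ eigenspace of $R$.

By L\'evy's lemma, a union bound and the $\chi^2$ tail bound, we have
\begin{equation}\label{eq:good}
\|v\|^2\ge d/4,\qquad|\operatorname{Cov}(G_P,G_{P'}\mid v)|\le d^{-1/3}\quad\text{for all }P\ne P',
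\end{equation}
except with probability $Cd^2e^{-cd^{1/3}}$. The exceptional event contributes $O(1)$ to the expectation, since always $L_\eps(\rho-R\rho R)\le2\sqrt d$. From now on we condition on a vector $v$ satisfying \eqref{eq:good}. In particular $\kappa\le6d^{-3/2}$.

\emph{Upper bound: reweighting.} Define
\[
\phi(x)=\frac{e^{-t^2/2}\sinh(tx)}t,\qquad\theta(x)=\phi(x)-x=\sum_{k\ge3\text{ odd}}t^{k-1}\frac{\mathrm{He}_k(x)}{k!},\qquad\Xi=\sum_{P\in\mathcal Q}\theta(G_P)P.
\]
Here the Hermite polynomials are given by $e^{sx-s^2/2}=\sum_ks^k\mathrm{He}_k(x)/k!$, and the series converges in Gaussian $L^4$. Since $|\sinh|\le\cosh$, we have $\E|\phi(G_P)|\le1/t$. Also $\rho-R\rho R=\kappa\sum_P\phi(G_P)P-\kappa\Xi$. So \eqref{eq:props} and Jensen's inequality give
\begin{equation}\label{eq:split}
\E L_\eps(\rho-R\rho R)\le\frac{3\sqrt d}t+\frac{36}{\eps d^{5/2}}\sqrt{\E\Tr\Xi^4}.
\end{equation}

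\emph{Upper bound: the fourth moment.} Let $G_1,\dots,G_4$ be jointly Gaussian and standard, with covariances $\Sigma_{ij}$. Comparing coefficients in $\E\prod_ie^{s_iG_i-s_i^2/2}=\exp(\sum_{i<j}s_is_j\Sigma_{ij})$ gives the diagram formula
\[
\E\prod_{i=1}^4\frac{\mathrm{He}_{k_i}(G_i)}{k_i!}=\sum\prod_{i<j}\frac{\Sigma_{ij}^{n_{ij}}}{n_{ij}!}.
\]
The sum runs over loopless multigraphs $(n_{ij})$ on four vertices with degrees $k_i$. In the expansion of $\E\prod_i\theta(G_i)$ every degree is at least $3$, so there are at least six edges. The coefficients of $\theta$ contribute at most $t^2$ per edge. Hence
\[
\Big|\E\prod_{i=1}^4\theta(G_i)\Big|\le e^{6t^2}\max_{i<j}|\Sigma_{ij}|^6 .
\]
The trace $\Tr(P_1P_2P_3P_4)$ vanishes unless the product is proportional to $\id$, and then it has modulus $d$. In that case the strings are either all distinct (at most $d^6$ tuples) or form two equal pairs (at most $3d^4$ tuples). By \eqref{eq:good},
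\[
\E\Tr\Xi^4\le d\,(d^6\cdot d^{-2}+3d^4)\,e^{6t^2}=4d^5e^{6t^2}.
\]
The last term of \eqref{eq:split} is therefore at most $72e^{\ell/4}/\eps$. Since $d\eps^2\ge e^\ell/2$, this is at most $C\sqrt d\,e^{-\ell/4}$. Both terms of \eqref{eq:split} are thus $O(\sqrt{d/\ell})$.
\end{proof}

\subsection{An explicit state of maximal sample complexity}

Identify $\{0,1\}^n$ linearly with the field $\mathbb F_d$, and let $\tr:\mathbb F_d\to\mathbb F_2$ be the field trace.

\begin{proposition}\label{prop:explicit}
For $\psi=d^{-1/2}\sum_{x\in\mathbb F_d}(-1)^{\tr(x^7)}|x\rangle$ and $0<\eps,\delta\le1/8$, we have $N^P_{\eps,\delta}(\kb\psi)=\Theta(d\eps^{-2}\log(1/\delta))$.
\end{proposition}
\begin{proof}
Let $\rho=\kb\psi$. Up to a phase, each $P\ne\id$ acts as $|x\rangle\mapsto(-1)^{\tr(bx)}|x+a\rangle$ with $(a,b)\ne(0,0)$. Thus $|\chi_\rho(P)|=d^{-1}|\sum_x(-1)^{q(x)}|$, where $q(x)=\tr((x+a)^7+x^7+bx)$. This vanishes if $a=0$.

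If $a\ne0$, then $q$ differs from $\tr(a^2x^5+hx^3)$, with $h=a^4+a^{1/2}$, by an $\mathbb F_2$-affine function. So $q$ is quadratic over $\mathbb F_2$, with associated bilinear form
\[
(x,y)\mapsto\tr\big(y^4(a^8x^{16}+h^4x^8+h^2x^2+a^2x)\big).
\]
Its radical is the root set of a polynomial of degree $16$. The standard squaring argument for quadratic character sums gives $|\sum_x(-1)^{q(x)}|^2\le16d$, that is, $|\chi_\rho(P)|\le4/\sqrt d$. Now \eqref{eq:witness} with $T=\rho-\id/d$ gives $L_{3\eps/2}(\rho)\ge\sqrt d/32$. Also $L_0(\rho)\le\sqrt d$, so Corollary~\ref{cor:main} gives the claim.
\end{proof}

\subsection{Sample complexity for products of magic states}

\begin{proposition}\label{prop:magic}
Let $\tau$ be a pure state of finitely many qubits that is not a stabiliser state. Then \eqref{eq:power} holds in the Pauli model, and $\|\chi_{\tau^{\otimes n}}\|_1^{(1/2)}\ge e^{cn}$ for large $n$. The constants depend on $\tau$.
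\end{proposition}
\begin{proof}
Let $S$ be the set of strings with $|\chi_\tau(P)|=1$, and let $E$ project onto their joint eigenspace containing $\tau$. Its rank $r$ is at least $2$, because $\tau$ is not a stabiliser state. Put $\tau'=(E-\tau)/(r-1)$.

On $S$ we have $\chi_{\tau'}=\chi_\tau$. For $P\notin S$ we have $\Tr(PE)=0$, since $E$ is a linear combination of elements of $S$. Hence $|\chi_{\tau'}(P)|\le|\chi_\tau(P)|<1$. There are finitely many strings, so \eqref{eq:interior} holds and Lemma~\ref{lem:power} applies.

Finally, $\zeta(\tau)=1$ would force $\chi_\tau$ to take only the values $0$ and $\pm1$, making $\tau$ a stabiliser state. So $\zeta(\tau)<1$, and Lemma~\ref{lem:fourth} gives the second claim.
\end{proof}

\subsection{States of bounded sample complexity}

Despite these separations, a sufficiently large smoothed $L^1$-norm makes any qubit target hard.

\begin{theorem}\label{thm:bounded}
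For $0<\eps\le1/8$ and $L>0$ there is $K(L,\eps)<\infty$, independent of $n$, such that every pure $n$-qubit state with $L_\eps(\rho)\le L$ has $\|\chi_\rho\|_1^{(4\eps)}\le K(L,\eps)$. Consequently, for any family $\mathcal F$ of pure states on arbitrary numbers of qubits,
\[
\sup_{\rho\in\mathcal F}N^P_{\eps,1/8}(\rho)<\infty\ \text{ for all }\eps>0
\quad\Longleftrightarrow\quad
\sup_{\rho\in\mathcal F}\|\chi_\rho\|_1^{(\eps)}<\infty\ \text{ for all }\eps>0 .
\]
\end{theorem}
\begin{proof}
The equivalence follows from the first claim, \eqref{eq:basic} and Corollary~\ref{cor:main}. We prove the first claim by finding a state close to $\rho$ that is stabilised by almost $n$ independent strings. We view strings as elements of $\mathbb F_2^{2n}$. Recall that the squared expectations of two anticommuting strings sum to at most $1$ in any state.

\emph{Error reduction.} Take $A=O_\nu+a\id$ with $\|\nu\|\le L$ and $\|A-\rho\|\le\eps$. Since $|a|=|\Tr A|/d\le2$, we have $\|A\|_\cA\le L+2$. One eigenvalue $s$ of $A$ is within $\eps$ of $1$, and the others are within $\eps$ of $0$. Let $\rho'=\kb{\psi'}$ be the eigenprojector for $s$, and write $\chi=\chi_{\rho'}$. Then $\|\rho-\rho'\|\le2\eps$, so $\|\rho-\rho'\|_2\le3\eps$.

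For each $\xi>0$, a power of $A/s$ gives a self-adjoint $A_\xi$ with $\|A_\xi-\rho'\|\le\xi$ and $\|A_\xi\|_\cA\le M(\xi)$, where $M(\xi)$ depends only on $\xi$ and $L$. Fix
\[
\xi=\eps^2/8,\qquad\gamma=\xi/M(\xi),\qquad B=\{P:|\chi(P)|\ge\gamma\}.
\]

\emph{The commutant of $B$ almost stabilises $\psi'$.} Let $S$ be the subspace of strings that commute with all of $B$. For $Q\in S$, conjugation by $Q$ changes only those terms of $A_\xi$ that lie outside $B$. Therefore
\[
\chi(Q)^2=\langle\psi',Q\rho'Q\psi'\rangle\ge\langle\psi',A_\xi\psi'\rangle-2\gamma M(\xi)-\xi\ge1-4\xi .
\]
In particular the elements of $S$ commute. Let $p_j$ be the weights of $\psi'$ in their joint eigenspaces. By Parseval's identity, $\sum_jp_j^2=|S|^{-1}\sum_{Q\in S}\chi(Q)^2\ge1-4\xi$. So one eigenspace contains a pure state $\rho''$ with $\Tr(\rho'\rho'')\ge1-4\xi$. This gives $\|\rho'-\rho''\|_2\le\eps$, and hence $\|\chi_\rho-\chi_{\rho''}\|_2\le4\eps$. Moreover, $\chi_{\rho''}$ is supported on the commutant of $S$, which is $\operatorname{span}B$.

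\emph{The span of $B$ is small.} Write $A_{\gamma/10}=\sum_Qa_QQ$. For $P\in B$, the vector $\chi(P)P\psi'=P\rho'P\psi'$ is within $\gamma/10$ of $PA_{\gamma/10}P\psi'$. The latter belongs to the set of all signed sums $\sum_Q\pm a_QQ\psi'$. This set has Gaussian width at most $\sum_Q|a_Q|\le M(\gamma/10)$. By Sudakov's inequality it has a $\gamma/10$-net of size at most some $k=k(L,\eps)$.

If $P,P'\in B$ are assigned the same net point, then $\|\chi(P)P\psi'-\chi(P')P'\psi'\|\le0.4\gamma$. So $P\psi'$ is within $0.4$ of the line through $P'\psi'$, and $|\langle\psi',PP'\psi'\rangle|^2\ge0.84$. The strings with $\chi^2>1/2$ commute pairwise, so they span a subspace of dimension at most $n$. We have shown that $B$ lies in at most $k$ cosets of this subspace. Thus $\dim\operatorname{span}B\le n+k$, and $\|\chi_{\rho''}\|_1\le2^{n+k}/d=2^k$.
\end{proof}

\begin{thebibliography}{BCWZ99}
\small
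\bibitem[ADLY26]{ADLY26} J.~Acharya, A.~Dharmavarapu, Y.~Liu and N.~Yu. Sublinear copies suffice for fidelity estimation with Pauli measurements. arXiv:2609.35547, 2026.
\bibitem[AGM+25]{AGM25} S.~Abdul Sater, M.~Garnier, T.~Martinez, H.~Ollivier and U.~Chabaud. Efficient certification of intractable quantum states with few Pauli measurements. arXiv:2511.07300, 2025.
\bibitem[AKLV13]{AKLV13} I.~Arad, A.~Kitaev, Z.~Landau and U.~Vazirani. An area law and sub-exponential algorithm for 1D systems. arXiv:1301.1162, 2013.
\bibitem[BCWZ99]{BCWZ99} H.~Buhrman, R.~Cleve, R.~de Wolf and C.~Zalka. Bounds for small-error and zero-error quantum algorithms. \emph{Proc.\ 40th FOCS}, 1999.
\bibitem[CL26]{CL26} H.~Cha and J.~Lee. Spectral minimax direct fidelity estimation for generic target states. arXiv:2605.01438, 2026.
\bibitem[CZWC26]{CZWC26} S.-Y.~Chen, C.~Zheng, K.~Wang and M.-C.~Chen. Pauli-resolved virtual distillation. arXiv:2609.24132, 2026.
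\bibitem[DL91]{DL91} D.~Donoho and R.~Liu. Geometrizing rates of convergence, III. \emph{Ann.\ Statist.} 19, 1991.
\bibitem[dSLP11]{SLP11} M.~da Silva, O.~Landon-Cardinal and D.~Poulin. Practical characterization of quantum devices without tomography. \emph{Phys.\ Rev.\ Lett.} 107:210404, 2011.
\bibitem[dW08]{dW08} R.~de Wolf. A note on quantum algorithms and the minimal degree of $\eps$-error polynomials for symmetric functions. \emph{Quantum Inf.\ Comput.} 8, 2008.
\bibitem[FL11]{FL11} S.~Flammia and Y.-K.~Liu. Direct fidelity estimation from few Pauli measurements. \emph{Phys.\ Rev.\ Lett.} 106:230501, 2011.
\bibitem[FOS24]{FOS24} O.~Fawzi, A.~Oufkir and R.~Salzmann. Optimal fidelity estimation from binary measurements for discrete and continuous variable systems. arXiv:2409.04189, 2024.
\bibitem[HV22]{HV22} X.~Huang and E.~Viola. Approximate degree, weight, and indistinguishability. \emph{ACM Trans.\ Comput.\ Theory} 14, 2022.
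\bibitem[JN09]{JN09} A.~Juditsky and A.~Nemirovski. Nonparametric estimation by convex programming. \emph{Ann.\ Statist.} 37, 2009.
\bibitem[LGH26]{LGH26} Y.~Li, O.~G\"uhne and Q.~He. Bounding fidelity of non-stabilizer states from local Pauli measurements. arXiv:2610.41808, 2026.
\bibitem[LOH23]{LOH23} L.~Leone, S.~Oliviero and A.~Hamma. Nonstabilizerness determining the hardness of direct fidelity estimation. \emph{Phys.\ Rev.\ A} 107:022429, 2023.
\bibitem[PW19]{PW19} Y.~Polyanskiy and Y.~Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.
\bibitem[SRS+21]{SRS21} A.~Seshadri, M.~Ringbauer, J.~Spainhour, T.~Monz and S.~Becker. Theory of versatile fidelity estimation with confidence. arXiv:2112.07947, 2021.
\bibitem[SZ26]{SZ26} S.~Savadatti and P.~Y.~Zhang. Beyond the stabilizer norm: physicality and resource allocation in Pauli-limited quantum certification. arXiv:2611.27724, 2026.
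\bibitem[Ver18]{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\end{document}
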